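# Crowds in the Nash equilibria of the minority game at small α

Claude

*Autonomous unpublished manuscript*

**Abstract -** We ask whether crowds can survive in a pure Nash equilibrium (NE) of the minority game, and whether they are what makes an equilibrium inefficient. We consider $N$ players with two random strategies each and $P\ge N^{1/4}$ information patterns. All results hold with high probability for small $\alpha=P/N$, and constants are given up to errors that vanish with $\alpha$. The largest excess demand that a NE can sustain on one pattern is $P/2$. The worst NE without crowds has total loss $P/(4\log 2)$, and we compute the quenched entropy of such equilibria. Equilibria with two crowds reach the larger loss $P/2$, and for every fixed $0<x<1/2$ almost all NE with loss at least $xP$ contain a crowd. No NE has loss above $3P/4$. This bound is attained, by three crowds, precisely up to the line $P=2\sqrt{N\log N}$.

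## 1 Introduction

In the minority game [1], $N$ traders repeatedly decide whether to buy or to sell, and the smaller group is rewarded. Each trader owns two strategies, which prescribe an action for each of $P$ information patterns. Efficiency is measured by the total loss $\sigma^2$, the square of the excess demand averaged over patterns.

Simulations showed early on that the loss is large when $\alpha=P/N$ is small [2], and this was attributed to crowds of traders acting alike [3]. It was later found that traders who account for their market impact settle instead into a Nash equilibrium (NE), that is, a local minimum of $\sigma^2$, where the loss is far smaller [4]. De Martino and Marsili [5] computed the average number of these equilibria, which is exponential in $N$, and studied the best one by the replica method. Their one-step solution gives it zero loss per player for $\alpha<0.09$.

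These studies concern the best and the typical equilibria. The worst equilibrium, which determines the price of anarchy [6], does not seem to have been examined in this model. The closest work is on the Sherrington-Kirkpatrick spin glass. There Bray and Moore [7] computed the band of energies occupied by local minima. Dandi, Gamarnik and Zdeborová [8] showed, for approximate local minima, that the top of the band does not depend on the law of the couplings. Minima in which every spin is stable by a fixed margin are studied in [9,10].

In this paper we show that the minority game at small $\alpha$ behaves differently. By a *crowd* we mean an excess demand of order $P$ on a single pattern. At fixed $\alpha$ this is a finite fraction of all players, whereas coin tossing gives only $\sqrt N$. We find that crowds occur in exact equilibria, that they dominate among the inefficient ones, and that they produce losses which are impossible with Gaussian disorder. The states in question resemble the mixture states of the Hopfield model [11], although here the interaction penalizes condensation.

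We first derive a balance condition obeyed by every NE, and combine it with a sharp inequality for sums of random signs to bound crowds and loss. Then we construct equilibria with prescribed crowds, and compare their number with that of the crowd-free ones. Finally, we locate the line up to which the upper bound on the loss is attained. Beyond this line, and in particular at fixed small $\alpha$, we place the worst loss between $P/2$ and a value strictly below $3P/4$, but we do not determine it exactly.

Our discussion is restricted to pure equilibria and to statics. We make no claim about which equilibria a learning rule selects.

## 2 The model

### 2.1 Basic definitions

We use the notation of [5]. Player $i$ chooses $s_i\in\{\pm1\}$ and, under pattern $\mu$, takes the action
$$a_{i,s_i}^\mu=\omega_i^\mu+s_i\xi_i^\mu .$$
The $a_{i,\pm1}^\mu$ are independent uniform signs. Thus $\xi_i^\mu$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $\omega_i^\mu\xi_i^\mu=0$. Omitting $\mu$ denotes a vector of $\mathbb R^P$, with Euclidean norm $|\cdot|$ and standard basis $e_\mu$. The excess demand and the total loss are
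$$A(s)=\Omega+\sum_i s_i\xi_i,\qquad \Omega=\sum_i\omega_i,\qquad \sigma^2=\frac{|A|^2}{P}.$$

The payoff of player $i$ is $-a_{i,s_i}\cdot A/P$, and switching strategy changes it by $2(s_i\xi_i\cdot A-|\xi_i|^2)/P$. Hence $s$ is a NE if and only if
$$s_i\,\xi_i\cdot A\le|\xi_i|^2\quad\text{for all }i. \tag{1}$$
Equivalently, no single switch lowers $|A|^2$.

**All statements below assume**
$$N^{1/4}\le P\le\alpha_1N, \tag{2}$$
where $\alpha_1>0$ is a sufficiently small constant, which may depend on the parameters fixed in the statement. This includes the usual limit $N\to\infty$ at fixed small $\alpha$. Note that small $\alpha$ forces $N$ and $P$ to be large.

We put $L=\log(1/\alpha)$. The symbol $o(1)$ denotes a quantity bounded by a nonrandom function of $\alpha$ that vanishes as $\alpha\to0$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $N\to\infty$, uniformly in (2). It is *negligible* if its probability is $O(N^{-j})$ for every $j$. The letters $c,C$ denote positive constants.

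Let $\xi$ be distributed as $\xi_1$, and write $X_z=\xi\cdot z$. Since $EX_z^2=|z|^2/2$ and $EX_z^4\le3|z|^4/4$, Hölder's inequality gives
$$E|X_z|\ge0.4\,|z|. \tag{3}$$
Moreover,
$$\mathbb P(|X_z|<u)\ge cu\qquad(|z|\le2,\ 0<u\le1). \tag{4}$$
Indeed $X_z=(R-R')/2$, where $R,R'$ are independent copies of $\sum_\mu\pm z^\mu$. Each lies in $[-4,4]$ with probability at least $3/4$. Divide this interval into $\lceil 8/u\rceil$ equal parts and apply the Cauchy-Schwarz inequality.

### 2.2 Typical samples

**Lemma 1.** *W.h.p. the following hold, in which case we call the sample typical.*

*(T1) $|\Omega|\le\sqrt{NP}$.*

*(T2) Every signed sum $v=\sum\pm\xi_i$ over $r\ge1$ distinct players satisfies*
$$\Big|\frac{|v|^2}{r}-\frac P2\Big|\le C(\sqrt{P\ell}+\ell),\qquad \ell=r\log\frac{eN}{r}.$$

*(T3) For all vectors $z$, unit vectors $b$, intervals $I$ and 1-Lipschitz $f$ with $|f(0)|\le1$,*
$$\Big|\frac1N\sum_i f(\xi_i\cdot b)\,1_{\xi_i\cdot z\in I}-E[f(X_b);X_z\in I]\Big|\le C\alpha^{1/4}.$$

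*For any $P\le N$, (T3) fails with probability at most $3e^{-P}$.*

*Proof.* The standard tools used here are in [12]. (T1) follows from Bernstein's inequality, as $E|\Omega|^2=NP/2$. The same inequality bounds the failure probability in (T2) by $2e^{-4\ell}$ for each $v$. There are at most $e^{2\ell}$ choices of $v$ for each $r$, and $\ell\ge\log(eN)$.

Intersections of three half-spaces have Vapnik-Chervonenkis dimension $O(P)$. So, with probability at least $1-3e^{-P}$, their empirical frequencies are all within $C\sqrt\alpha$ of their probabilities, and also $\sum_i(\xi_i\cdot b)^2\le CN$ for all unit $b$. Write
$$f(y)=f(0)+\int_0^\infty\big[f'(u)1_{y>u}-f'(-u)1_{y<-u}\big]\,du .$$
For $U\ge1$, the constant and the range $u\le U$ contribute an error at most $CU\sqrt\alpha$. The rest contributes at most $C/U$, because $(|y|-U)_+\le y^2/U$. Take $U=\alpha^{-1/4}$. ∎

By (T2), $D=\max_i|\xi_i|^2$ equals $(\frac12+o(1))P$. We define the *profile* $m=A/D$, so that
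$$\sigma^2=\big(\tfrac14+o(1)\big)P\,|m|^2,\qquad\text{and}\qquad s_i\,\xi_i\cdot m\le1\ \text{ at a NE}. \tag{5}$$

## 3 Crowded equilibria

### 3.1 The balance condition

By (5), a player with $|\xi_i\cdot m|>1$ is forced to trade against the profile. The remaining players must be able to offset the forced ones. This is measured by
$$g(y)=\begin{cases}|y|,&|y|\le1,\\-|y|,&|y|>1.\end{cases}$$

**Lemma 2.** *In a typical sample, let $m$ be the profile of a NE and let $z=\theta m$ with $0\le\theta\le1$. For every unit vector $b$ with $b\cdot m\ge0$,*
$$E\big[|X_b|;\,|X_z|\le1\big]-E\big[X_b\operatorname{sign}X_z;\,|X_z|>1\big]\ge-C\alpha^{1/4}. \tag{6}$$
*In particular $Eg(X_z)\ge-C\alpha^{1/4}|z|$. If $|z|\le2$, then also $|z|_\infty\le1+o(1)$.*

*Proof.* If $|\xi_i\cdot z|>1$, then $s_i=-\operatorname{sign}(\xi_i\cdot z)$. For the other players use $s_i\xi_i\cdot b\le|\xi_i\cdot b|$. Since
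$$\sum_is_i\xi_i\cdot b=b\cdot(A-\Omega)\ge-\sqrt{NP},$$
(T3) gives (6). The choice $b=z/|z|$ gives the bound on $Eg$.

Suppose $t=|z^\mu|>1$. Take $b=\operatorname{sign}(z^\mu)e_\mu$ and put $W=X_z-z^\mu\xi^\mu$. The left side of (6) is
$$\tfrac12\big[1-2\,\mathbb P(t+W>1)\big]=-\tfrac12\mathbb P(|W|<t-1).$$
By (4), $t-1\le C\alpha^{1/4}$. ∎

We therefore need to know how long $z$ can be if $|z|_\infty\le1$ and $Eg(X_z)\ge0$. Call $e$ a *triple* if it has three entries $\pm1$ and all others zero. Then $|X_e|$ equals $1,2,3$ with probabilities $\frac{30}{64},\frac{12}{64},\frac{2}{64}$, and
$$Eg(X_e)=\frac{30-24-6}{64}=0. \tag{7}$$
Triples turn out to be the only extreme case. The proof is in Appendix A.

**Lemma 3.** *(a) If $|z|_\infty\le1$ and $|z|^2\ge3$, then*
$$E\big[|X_z|;|X_z|>1\big]\ge\frac{|z|^2}{3}\,E\big[|X_z|;|X_z|\le1\big].$$
*(b) If a sequence of vectors, in any dimensions, satisfies $|z|_\infty\le1$, $|z|^2\to3$ and $\liminf Eg(X_z)\ge0$, then its distance from the set of triples tends to zero.*

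**Theorem 1.** *Fix $\varepsilon>0$ and assume (2). In a typical sample, and hence w.h.p., every NE satisfies*
$$\max_\mu|A^\mu|\le\big(\tfrac12+\varepsilon\big)P,\qquad \sigma^2\le\big(\tfrac34+\varepsilon\big)P.$$

*Proof.* Fix $\delta\in(0,1)$ and suppose $|m|^2\ge3+\delta$. Choose $z=\theta m$ with $|z|^2=3+\delta$. By Lemma 2, after shrinking $z$ by a factor $1+o(1)$ we have $|z|_\infty\le1$ and $\kappa=|z|^2\ge3+\delta/2$. Lemma 3(a) gives
$$Eg(X_z)\le-\frac{\kappa-3}{\kappa+3}\,E|X_z|.$$
By (3), this contradicts Lemma 2 for small $\alpha$. Thus $|m|^2\le3+o(1)$. Lemma 2 with $z=m$ now gives $|m|_\infty\le1+o(1)$. ∎

### 3.2 Construction of equilibria

To realize a crowd we must cancel the excess demand on the other patterns very accurately. The following estimate, proved in Appendix B, is enough.

**Lemma 4.** *Let $K=\lceil L^4\rceil$ and $n=KP$. Let $\xi_1,\dots,\xi_n$ be independent vectors as above, of dimension $p\le P$. Let $y$ be a fixed vector with $|y|_\infty\le C_0\sqrt P$, for a constant $C_0$. Outside a negligible event, there are signs $x_i$ with $|\sum_ix_i\xi_i-y|\le CP/L$.*

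The next lemma reduces the construction of a NE to a problem on finitely many patterns.

**Lemma 5.** *Fix $\delta>0$ and a set $T$ of a fixed number $k$ of patterns. Let $s^0$ depend only on the strategies on $T$ and on independent randomness. Let $B$ equal $A(s^0)$ on $T$ and zero elsewhere. Outside a negligible event, if the sample is typical and*
$$s_i^0\,\xi_i\cdot B\le(1-\delta)P/2\quad\text{for all }i, \tag{8}$$
*then some NE $s$ differs from $s^0$ in $o(N)$ players and has $|A(s)-B|=o(P)$.*

*Proof.* We discard negligible events as they arise. Condition on $s^0$ and on the strategies on $T$. At least $2^{-k-1}N$ players have $\xi_i=0$ on $T$. Their choices affect neither $B$ nor (8). Among them choose disjoint sets $I_1,I_2$ of sizes $\lceil8\sqrt{NP}\rceil$ and $n=KP$, both $o(N)$. In steps 1 and 2, vectors are restricted to the patterns outside $T$.

*1. Decoupling.* For each $\mu$, generate the nonzero values among $\omega_i^\mu$, $i\in I_2$, by reading an independent sequence of signs. Let $\tilde\omega^\mu$ be the sum of its first $\lfloor n/2\rfloor$ terms. Then $\tilde\omega$ is independent of the $\xi_i$. The number of terms actually read is within $n^{0.6}$ of $n/2$, so by Hoeffding's inequality
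$$\Big|\sum_{I_2}\omega_i-\tilde\omega\Big|\le\sqrt P\,n^{1/3}\le P/L. \tag{9}$$

*2. Cancellation.* Put
$$R=\sum_{i\notin I_1\cup I_2}a_{i,s_i^0}+\sum_{I_1}\omega_i+\tilde\omega .$$
Bernstein's inequality gives $|R|\le2\sqrt{NP}$. By (3) and by (T3) for the players in $I_1$,
$$\sum_{I_1}|\xi_i\cdot b|\ge|I_1|/4\ge|R|\qquad\text{for all unit }b.$$
The left side is the support function of the convex set $\{\sum_{I_1}\phi_i\xi_i:|\phi_i|\le1\}$, which therefore contains $-R$.

We round using the theorem of Spencer [13] in its linear form [14]: if a matrix $M$ has $p$ rows and entries in $[-1,1]$, and $|\phi|_\infty\le1$, then some sign vector $x$ has $|M(x-\phi)|_\infty\le C\sqrt p$. This gives signs on $I_1$ for which $y=-R-\sum_{I_1}x_i\xi_i$ has $|y|_\infty\le C\sqrt P$.

The vector $y$ is independent of $(\xi_i)_{i\in I_2}$, so Lemma 4 supplies signs on $I_2$. By (9), the resulting configuration $s^1$ satisfies (8) and
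$$A(s^1)=B+\Delta,\qquad|\Delta|\le CP/L.$$

*3. Trapping.* We now use the margin in (8) to isolate $s^1$; a related isolation property is used in [10]. Let $r=\lfloor P/L^{3/2}\rfloor$, so that $r\log(eN/r)=o(P)$. For a set $S$ of at most $r$ players put $v=\sum_Ss^1_i\xi_i$. By (T2), $|v|^2=(\frac12+o(1))P|S|$. If $|S|=r$, switching $S$ changes $|A|^2$ by
$$4\big(|v|^2-v\cdot B-v\cdot\Delta\big)\ge(2\delta-o(1))\,rP-\frac{CP}{L}\sqrt{rP}\ge\delta rP.$$
Hence a minimizer of $|A|^2$ over the Hamming ball of radius $r$ about $s^1$ lies strictly inside the ball. It is a NE, and it satisfies $|A-B|\le|\Delta|+2\sqrt{rP}=o(P)$. ∎

Step 3 also shows that these equilibria are surrounded by a barrier of height at least $\delta r$ in $\sigma^2$, which is extensive at fixed $\alpha$.

### 3.3 The number of inefficient equilibria

For a random variable $X$ define
$$\Psi(X)=\inf_{\lambda\ge0}Ef_\lambda(X),\qquad f_\lambda(y)=\begin{cases}\log(2\cosh\lambda y),&|y|\le1,\\-\lambda|y|,&|y|>1.\end{cases}$$
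Let $\rho_\lambda(y)$ equal $\tanh\lambda y$ for $|y|\le1$ and $-\operatorname{sign}y$ otherwise. The convex function $\lambda\mapsto Ef_\lambda(X)$ has derivative $E[X\rho_\lambda(X)]$, which is nonpositive at zero and tends to $Eg(X)$.

If $Eg(X)<0$, then $\Psi(X)=-\infty$. If $Eg(X)>0$, the infimum is attained where $E[X\rho_\lambda(X)]=0$. In that case $\Psi(X)$ is positive, and equals the expected entropy of a sign with mean $\rho_\lambda(X)$.

**Lemma 6.** *Fix $k$ and $\gamma\in(0,1)$ with $1/\gamma$ not an integer. Let $X=\gamma(\xi^1+\dots+\xi^k)$ and suppose $Eg(X)>0$. W.h.p. there are at least $e^{N(\Psi(X)-o(1))}$ NE with*
$$\Big|A-\frac{\gamma P}{2}(e_1+\dots+e_k)\Big|=o(P). \tag{10}$$

*Proof.* Take the optimal $\lambda$. Given the sample, draw the $s_i$ independently with means $\rho_\lambda(X_i)$, where $X_i=\gamma(\xi_i^1+\dots+\xi_i^k)$. By symmetry among the $k$ patterns, each $A^\mu$ with $\mu\le k$ is a sum of $N$ independent centred signs.

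Outside a negligible event, these sums are at most $N^{2/3}$ in modulus, and each vector $\pm e_\mu$ is the restriction of $s_i\xi_i$ to the $k$ patterns for at least $cN$ players. Switching $O(P+N^{2/3})=o(N)$ of these players gives $A^\mu=\gamma P/2+O(1)$ for all $\mu\le k$. No player with $|X_i|>1$ is switched, and $|X|$ takes finitely many values, none equal to one. So (8) holds for some $\delta>0$. By Lemma 5, w.h.p. $s$ is within distance $o(N)$ of a NE satisfying (10).

By the law of large numbers, w.h.p. the conditional probability of drawing $s$ is at most $e^{-N(\Psi(X)-o(1))}$. Thus, w.h.p. over samples, the configurations with both properties carry conditional probability at least $1/2$. There must be $e^{N(\Psi(X)-o(1))}$ of them, and a single NE is within distance $o(N)$ of only $e^{o(N)}$ configurations. ∎

For comparison, let $\mathcal N(x,\delta)$ be the number of NE with $\sigma^2\ge xP$ and $\max_\mu|A^\mu|\le\delta P$. For small $\delta$ these are the crowd-free equilibria. With $Z$ a standard Gaussian, put
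$$\Sigma_0(x)=\Psi(\sqrt{2x}\,Z),\qquad x_0=\frac1{4\log2}=0.3606\ldots$$
The value $x_0$ is the point where
$$Eg(\sqrt{2x}\,Z)=E|\sqrt{2x}\,Z|\,\big(1-2e^{-1/(4x)}\big) \tag{11}$$
changes from positive to negative.

**Theorem 2.** *Fix $\varepsilon>0$ and assume (2).*

*(a) Fix $\gamma\in(\frac12,1)$. For $k=1,2$ there are w.h.p. at least $e^{N(\Sigma_k-\varepsilon)}$ NE satisfying (10), where*
$$\Sigma_1=\log2,\qquad\Sigma_2=\tfrac{11}8\log2-\tfrac38\log3=0.541\ldots$$
*Their loss is $(k\gamma^2/4+o(1))P$.*

*(b) Fix $x>0$, and then a sufficiently small $\delta>0$. If $x>x_0$, then w.h.p. $\mathcal N(x,\delta)=0$. If $x<x_0$, then w.h.p.*
$$\Big|\frac1N\log\mathcal N(x,\delta)-\Sigma_0(x)\Big|\le\varepsilon.$$

*(c) For every $x\in(0,\frac12)$ there is $\delta>0$ such that, w.h.p., exponentially many NE have $\sigma^2\ge xP$, and all but a fraction $e^{-\delta N}$ of them have $\max_\mu|A^\mu|>\delta P$.*

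*Proof.* (a) Apply Lemma 6. For $k=1$ no player is forced and $\lambda=0$. For $k=2$, $|X|$ equals $0,\gamma,2\gamma$ with probabilities $\frac38,\frac12,\frac18$. So $Eg(X)=\gamma/4$, and the optimum has $\tanh\lambda\gamma=\frac12$. The expected entropy is
$$\tfrac38\log2+\tfrac12\big(2\log2-\tfrac34\log3\big)=\Sigma_2.$$

(b) To each NE counted by $\mathcal N(x,\delta)$ attach $z=\theta m$, $\theta\le1$, with $|z|^2=4x+o(1)$. Then $|z|_\infty\le3\delta$. Group the equilibria by the pair of sets $\{i:\xi_i\cdot z>1\}$ and $\{i:\xi_i\cdot z<-1\}$. By the Sauer-Shelah lemma there are at most $(eN/P)^{CP}=e^{o(N)}$ groups.

Fix a group and the vector $z$ of one member. Every member has $s_i=-\operatorname{sign}(\xi_i\cdot z)$ whenever $|\xi_i\cdot z|>1$. Since $|A|\le P$ by Theorem 1, every member also has
$$\sum_is_i\xi_i\cdot z=z\cdot(A-\Omega)=o(N).$$
Fix $\lambda\ge0$ and sum $\exp(\lambda\sum_is_i\xi_i\cdot z)$ over the unforced signs. By (T3), the size of the group is at most
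$$\exp\Big(\sum_if_\lambda(\xi_i\cdot z)+o(N)\Big)=\exp\big(N\,Ef_\lambda(X_z)+o(N)\big).$$
The function $f_\lambda$ is almost everywhere continuous and grows linearly. By the central limit theorem, $Ef_\lambda(X_z)\to Ef_\lambda(\sqrt{2x}Z)$ uniformly as $\delta,\alpha\to0$. This gives the upper bound for $x<x_0$. For $x>x_0$, choose $\lambda$ making the limit less than $-1$; the count is then below one.

For the lower bound choose $\gamma=\gamma_k$, with $1/\gamma_k$ not an integer, so that $k\gamma_k^2$ tends to $4x$ from strictly above. As $k\to\infty$, the variable $X$ of Lemma 6 converges in law to $\sqrt{2x}Z$. Hence $Eg(X)>0$ eventually. Also $\Psi(X)\to\Sigma_0(x)$, since the convex functions $Ef_\lambda(X)$ converge pointwise to a limit that diverges as $\lambda\to\infty$. Fix a large $k$ with $\gamma_k<\delta$. For small $\alpha$, all equilibria given by Lemma 6 are counted by $\mathcal N(x,\delta)$.

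(c) If $x<\frac14$, compare (a) for $k=1$ and $\gamma$ near one with (b), using
$$\Sigma_0(x)\le\mathbb P(\sqrt{2x}\,|Z|\le1)\log2<\Sigma_1.$$
If $\frac14\le x<\frac12$, use $k=2$ and $\mathcal N(x,\delta)\le\mathcal N(\frac14,\delta)$. Taking $\lambda=1$ and using $\log\cosh y\le y^2/2$ gives
$$\Sigma_0(\tfrac14)\le\big(\log2+\tfrac14\big)\operatorname{erf}(1)-\frac{3}{2e\sqrt\pi}<0.49<\Sigma_2 .\qquad∎$$

Letting $\gamma$ approach one in (a) shows that the bound $P/2$ on the size of a crowd is sharp. Two crowds give a loss approaching $P/2$, beyond anything a crowd-free NE can have.

This effect depends on the strategies being binary. For Gaussian $\xi_i^\mu$ of the same variance, Lemma 1 and (6) remain valid for local minima of $|A|^2$, and $X_z$ is Gaussian for every $z$. By (11), all local minima then have $\sigma^2\le(x_0+o(1))P$.

### 3.4 The three-crowd line

By (7), three crowds of height near $P/2$ are exactly marginal: the free players offset the forced ones with nothing to spare. The crowds must therefore come from a fluctuation of the sample. This yields a transition that is not a function of $\alpha$ alone.

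**Theorem 3.** *Fix $\varepsilon>0$ and assume (2).*

*(a) If $P\le2\sqrt{N\log N}$, then w.h.p. some NE has $|A-\frac P2e|\le\varepsilon P$ for a triple $e$. In this range $\max_{\rm NE}\sigma^2/P\to\frac34$ in probability.*

*(b) There is $c(\varepsilon)>0$ such that, if $P\ge(2+\varepsilon)\sqrt{N\log N}$, then w.h.p. every NE has $\sigma^2\le(\frac34-c(\varepsilon))P$.*

*Proof.* For a triple $e$ put
$$Y_i=\xi_i\cdot e,\qquad M_e=\sum_i\big[\omega_i\cdot e+g(Y_i)\big],\qquad M_*=\sqrt{18N\log P}.$$
The summands are independent, bounded and centred. Their variance is $\frac32+\frac32=3$, because $E[\omega_i|\xi_i]=0$.

The ratio $3P/(2M_*)$ increases with $P$. It is at most one in case (a), and at least $1+\varepsilon/2-o(1)$ in case (b).

(a) Fix $\beta\in(0,1)$ and consider triples with positive entries. Cramér's moderate deviation theorem gives $\mathbb P(M_e\ge\beta M_*)=P^{-3\beta^2+o(1)}$.

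Given one of the three coordinates, the conditional mean of $g(Y_i)$ is $\pm\frac14$, with variance $\frac1{16}$. Given two, it is $\frac12,0,-\frac32$ according as their sum has modulus $0,1,2$, with variance $\frac38$. So for triples sharing $j=1,2$ patterns, $M_e$ and $M_{e'}$ have correlation
$$r_1=\tfrac13\big(\tfrac12+\tfrac1{16}\big)=\tfrac3{16},\qquad r_2=\tfrac13\big(1+\tfrac38\big)=\tfrac{11}{24}.$$
By Bernstein's inequality for $M_e+M_{e'}$, both exceed $\beta M_*$ with probability at most $P^{-6\beta^2/(1+r_j)+o(1)}$. Disjoint triples are independent. For the number of triples with $M_e\ge\beta M_*$, the variance divided by the squared mean is thus at most
$$P^{o(1)}\big(P^{-3+3\beta^2}+P^{-1+18/19}+P^{-2+66/35}\big)\to0.$$
Hence w.h.p. some triple has $M_e\ge3\beta P/2$.

For any positive triple, with support $T$, choose $s_i$ so that $s_iY_i=g(Y_i)$, taking $s_i=1$ when $Y_i=0$. Then $\sum_{\mu\in T}A^\mu=M_e$, and each of the three terms is centred. Outside a negligible event, they are at most $N^{2/3}$ in modulus, and each vector $e_\mu$ or $e_\mu-e_\nu$ ($\mu\ne\nu$ in $T$) is the restriction of $s_i\xi_i$ to $T$ for at least $cN$ players.

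Switching players of type $e_\mu-e_\nu$ equalizes the three demands up to $O(1)$ and preserves their sum. If $M_e\ge3\beta P/2$, switching players of type $e_\mu$ then lowers each demand to $\beta P/2+O(1)$. We still have $s_iY_i\le1$ for all $i$, so (8) holds.

Apply Lemma 5, with a union bound over the at most $P^3$ triples, and take $\beta$ close to one. The limit $\frac34$ follows from Theorem 1.

(b) By Bernstein's inequality and a union bound, w.h.p.
$$\max_eM_e\le(1+\varepsilon/4)M_*. \tag{12}$$
If no choice of $c(\varepsilon)$ and $\alpha_1$ worked, there would be a sequence of typical samples obeying (12), with $\alpha\to0$, and of NE with $|m|^2\to3$. Lemmas 2 and 3(b), applied to $m/\max(1,|m|_\infty)$, give $|m-e|\to0$ for some triples $e$.

Let $\zeta$ be the part of $m$ outside the support of $e$. Put $Y=X_e$ and $W=X_\zeta$, so that $X_m=Y+W+o(1)$ uniformly. We show that $\zeta$ can release only $o(P)$ of the players with $|Y_i|\ge2$.

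Fix a small $\delta\le\frac14$ and let $q=\mathbb P(|W|>\delta)$, which tends to zero. Kahane's inequality for sums of random signs [15] states that $\mathbb P(|W|>2\delta)\le4q^2$. Use (6) with $z=m$ and $b=e/\sqrt3$, multiply by $\sqrt3$, and compare the integrand with $g(Y)$:

- if $Y=0$, they agree;
- if $|Y|=1$, the integrand is at most $g(Y)$, and is smaller by $2$ when $YW>\delta$;
- if $|Y|\ge2$, they agree unless $|W|>\frac12$, and they differ by at most $6$.

By (7), $-C\alpha^{1/4}\le-\frac{15}{32}q+24q^2$, whence $q\le C\alpha^{1/4}$.

Let $R=\sum_\mu\pm\zeta^\mu$ with independent uniform signs. Since $W$ is the average of two independent copies of $R$, we have $\mathbb P(R>2\delta)\le q$. Montgomery-Smith [16] proved that, for an absolute constant $C$, all $\zeta\neq0$ and all $t>0$,
$$\mathbb P\big(R>\mathcal K(t)/C\big)\ge e^{-Ct^2}/C,\qquad \mathcal K(t)=\inf_{\zeta'+\zeta''=\zeta}\big(|\zeta'|_1+t|\zeta''|\big).$$
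Taking $Ct^2=L/8$ yields a decomposition with $|\zeta'|_1\le C\delta$ and $|\zeta''|\le C\delta/\sqrt L$, where the constants do not depend on $\delta$. For $\zeta=0$ this is trivial.

If $s_iY_i\ge2$, then (5) implies $s_i\xi_i\cdot\zeta''\le-\frac12$ for small $\delta$. Suppose there are $r=\lceil P/L\rceil$ such players. By (T2), the sum $v$ of their vectors $s_i\xi_i$ has $|v|\le C\sqrt{rP}$. Therefore $r/2\le|v||\zeta''|\le C\delta r$, which is false for small $\delta$.

All but fewer than $r$ players thus satisfy $s_iY_i\le g(Y_i)$, and
$$\big(\tfrac32-o(1)\big)P=e\cdot A\le M_e+6r\le(1+\varepsilon/4)M_*+o(P).$$
This contradicts $3P/(2M_*)\ge1+\varepsilon/2-o(1)$. ∎

## 4 Conclusion

We have found that accounting for market impact limits crowds but does not exclude them. For pure equilibria with $P\ge N^{1/4}$, and up to errors vanishing with $\alpha$, the picture is as follows:

1. The largest crowd has excess demand $P/2$.
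2. Crowd-free equilibria exist up to loss $P/(4\log2)$, with quenched entropy $\Sigma_0$.
3. Among equilibria with loss at least $xP$, for fixed $0<x<\frac12$, crowded ones are exponentially more numerous than the rest.
4. The worst loss is $3P/4$ up to the line $P=2\sqrt{N\log N}$. Beyond it, the worst loss is at least $P/2$ and is bounded away from $3P/4$.

The exact worst loss at fixed small $\alpha$ remains open. We conjecture that it is $(\frac12+o(1))P$, the value given by two crowds. Whether crowds persist at all values of $\alpha$ is also open.

## Appendix A. Proof of the balance inequality

We prove Lemma 3 by a discrete integration by parts, in the manner of Stein's method. For $|y|\le1$ set
$$G(y)=\tfrac12y|y|,\qquad h(y)=\tfrac13\big(2|y|+|y|^3\big).$$
For $|y|>1$ set $G(y)=\operatorname{sign}y$ and $h(y)=0$. Note that $h(y)\le|y|$ and $2yG(y)-3h(y)=-2g(y)$.

Write $X=X_z$, $t_\mu=|z^\mu|$ and $W_\mu=X-z^\mu\xi^\mu$, omitting zero coefficients. Averaging over $\xi^\mu$ in the $\mu$-th term gives
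$$2E[XG(X)]-|z|^2Eh(X)=\sum_\mu t_\mu^2\,ES_{t_\mu}(W_\mu), \tag{13}$$
where
$$S_t(w)=\frac{G(w+t)-G(w-t)}{2t}-\frac{h(w-t)+2h(w)+h(w+t)}4 .$$
We show that every term on the right of (13) is nonnegative. Fix $\mu$, drop the index, and put $u=\min(t,1-t)$. As $S_t$ is even, we take $w\ge0$.

*The region $w>u$.* If $w\ge t$, then $S_t(w)$ is the average, over $y=w-t$ and $y=w$, of
$$\frac{G(y+t)-G(y)}t-\frac{h(y)+h(y+t)}2 .$$
This is nonnegative in each of the three possible cases:

- if $y+t\le1$, the first term is $y+t/2$, and we use $h(y)\le|y|$;
- if $y\le1<y+t$, the first term is at least $\frac12$ and the second at most $\frac12$;
- if $y>1$, both terms vanish.

If instead $1-t<w<t$, then $S_t(w)\ge\frac1{2t}-\frac{t+w}4\ge0$. Thus $S_t(w)\ge0$ whenever $|w|>u$.

*The region $w\le u$.* Direct substitution gives
$$6S_t(w)=t(1-t^2)-2w+\frac{3(1-t^2)}t\,w^2-w^3\ge Q_t(w),$$
where
$$Q_t(w)=t(1-t^2)-2w+B_tw^2,\qquad B_t=\frac{3(1-t^2)}t-u\ge0 .$$
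For $t=1$ we have $u=0$ and $S_1(0)=0$, so this case is finished. For $t<1$ we claim that
$$Q_t(w)>0\quad\text{for }0\le w\le2u/3. \tag{14}$$

If $t\le\frac35$, then $tu\le\frac14$ gives
$$t(1-t^2)B_t\ge(1-t^2)\big[3(1-t^2)-\tfrac14\big]\ge0.64\cdot1.67>1,$$
so $Q_t$ has negative discriminant.

If $t>\frac35$, then $u=1-t<\frac25$ and $B_t=u(2+3/t)\ge u(5+3u)$. Hence
$$Q_t(uy)/u\ge2-3u+u^2-2y+u^2(5+3u)y^2 .$$
The right side decreases on $0\le y\le1$, since $u^2(5+3u)<1$. Nine times its value at $y=\frac23$ is
$$6-27u+29u^2+12u^3=3u(2u-1)^2+(6-30u+41u^2),$$
which is positive because $30^2<4\cdot6\cdot41$. This proves (14).

*Averaging over $W$.* The characteristic function of $W$ is a product of squared cosines, hence nonnegative. Let
$$\Lambda(y)=(1-|y|)_+,\qquad\chi(y)=2\Lambda(y)-\Lambda(y-1)-\Lambda(y+1).$$
The Fourier transform $(2-2\cos\theta)\hat\Lambda(\theta)$ of $\chi$ is nonnegative and integrable, so $E\chi(W/u)\ge0$. Now $\chi(y)=2-3|y|$ on $[-1,1]$ and $\chi\le0$ elsewhere. Provided $\mathbb P(|W|\le u)>0$, it follows that
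$$\bar w=E\big[\,|W|\;\big|\;|W|\le u\big]\le\tfrac23u .$$
By Jensen's inequality and (14),
$$6E\big[S_t(W);|W|\le u\big]\ge Q_t(\bar w)\,\mathbb P(|W|\le u)\ge0. \tag{15}$$
If $\mathbb P(|W|\le u)=0$, this region contributes nothing. So each term in (13) is nonnegative.

With $\kappa=|z|^2$, the nonnegativity of (13) reads
$$2E\big[|X|;|X|>1\big]\ge\tfrac{2\kappa}3E\big[|X|;|X|\le1\big]+\big(\tfrac\kappa3-1\big)E\big[|X|^3;|X|\le1\big],$$
which proves (a).

*Near equality.* Under the assumptions of (b), the left side of (13) differs from $-2Eg(X)$ by a quantity tending to zero. So the right side tends to zero.

By (4), (14) and (15), $ES_t(W)$ is bounded away from zero for $t$ in any compact subset of $(0,1)$. Every subsequence therefore has a further subsequence along which $j\le3$ coefficients tend to one in modulus, while the others tend uniformly to zero.

Suppose $j<3$. Uniformly over the small coefficients, $W_\mu$ converges in law to $\xi^1+\dots+\xi^j$ plus an independent Gaussian of variance $(3-j)/2$. So $\mathbb P(\frac13\le W_\mu\le\frac23)\ge c$. On this interval $S_t(w)\to w(1-w^2)/3>0$ uniformly as $t\to0$. All other contributions to $ES_t(W_\mu)$ are nonnegative, and the small coefficients have total weight $\sum t_\mu^2\to3-j$. Then (13) stays bounded away from zero, a contradiction. Hence $j=3$, which proves (b). ∎

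## Appendix B. Cancellation of the excess demand

We prove Lemma 4 by a second moment computation of the kind used for random vector balancing [17]. As in Frieze's argument [18], concentration then turns a small probability into a large one.

Put $\tau=\sqrt P/K$. By (2), for small $\alpha$ we have $1/\tau\le K^{-3}$ and $P/K^3\ge N^{1/5}$. A sum $U_d$ of $d$ independent copies of $\xi^1$ obeys the local limit theorem
$$\mathbb P(U_d=j)=(\pi d)^{-1/2}\big[e^{-j^2/d}+O(1/d)\big].$$
The sum over the integers of a unimodal function bounded by one differs from its integral by $O(1)$. Hence, for $n/4\le d\le n$ and $|w|\le C_0\sqrt P$,
$$Ee^{-(U_d-w)^2/\tau^2}=\frac{\tau\,e^{-w^2/(d+\tau^2)}}{\sqrt{d+\tau^2}}\Big(1+O\big(\tfrac1\tau\big)\Big)=\frac\tau{\sqrt d}\,e^{-w^2/d+O(K^{-3})}. \tag{16}$$
The same holds with $\sqrt2\,\tau$ in place of $\tau$.

Define
$$F=\min_x\Big|\sum_ix_i\xi_i-y\Big|^2,\qquad \mathcal Z=2^{-n}\sum_x\exp\Big(-\frac{|\sum_ix_i\xi_i-y|^2}{2\tau^2}\Big).$$
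By (16),
$$E\mathcal Z=(2\tau^2/n)^{p/2}\,e^{-|y|^2/n+O(P/K^3)}\ge e^{-CP\log K}.$$

Consider two sign vectors that agree in $d=n(1+q)/2$ places. On a given pattern their signed sums are $U+V$ and $U-V$, where $U,V$ are independent copies of $U_d,U_{n-d}$. Since
$$(U+V-w)^2+(U-V-w)^2=2(U-w)^2+2V^2,$$
the expected product of their weights factorizes. For $|q|\le\frac12$, (16) shows that it equals
$$(E\mathcal Z)^2\,(1-q^2)^{-p/2}\exp\Big(\frac{2|y|^2}{n}\,\frac q{1+q}+O(P/K^3)\Big).$$
The fraction of pairs with a given $q$ is at most $e^{-nq^2/2}$. Also $(1-q^2)^{-p/2}\le e^{nq^2/4}$ and $|y|^2/n\le CP/K$, while
$$-nq^2/4+CP|q|/K\le C'P/K^3 .$$
Pairs with $|q|>\frac12$ contribute at most $2e^{-n/8}\le(E\mathcal Z)^2$, since $K$ is large. Summing over the $n+1$ values of $q$ gives $E\mathcal Z^2\le e^{CP/K^3}(E\mathcal Z)^2$.

Now $\mathcal Z\le e^{-F/2\tau^2}$, and $C\tau^2P\log K\le P^2/\sqrt K$ for large $K$. The Paley-Zygmund inequality therefore gives
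$$\mathbb P\big(F\le P^2/\sqrt K\big)\ge e^{-CP/K^3}. \tag{17}$$

It remains to show that $F$ is concentrated. Let $F_\mu$ be the minimum with pattern $\mu$ deleted, attained at a sign vector $x^{(\mu)}$ that is independent of that pattern. Then
$$0\le F-F_\mu\le\Big(\sum_ix_i^{(\mu)}\xi_i^\mu-y^\mu\Big)^2 .$$
By Hoeffding's inequality, the expectation of $e^{(F-F_\mu)/Cn}$ given the other patterns is at most $2$.

Reveal the patterns one at a time. The $\mu$-th martingale difference $d_\mu$ of $F$ is also that of $F-F_\mu$. By Jensen's inequality, the expectation of $e^{|d_\mu|/Cn}$ given the earlier patterns is at most $4$. Bernstein's inequality for martingales gives
$$\mathbb P(|F-EF|\ge u)\le2\exp\Big(-\frac{cu^2}{Pn^2}\Big)\qquad(0\le u\le Pn).$$
For $u=C_1P^2/\sqrt K$ the right side is $2e^{-cC_1^2P/K^3}$. This is negligible, and for large $C_1$ it is smaller than the bound in (17). Hence $EF\le P^2/\sqrt K+u$. Outside a negligible event, $F\le CP^2/\sqrt K\le CP^2/L^2$. ∎
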